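\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\xrightarrow{\,d\,}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of the CLT for graph Laplacian eigenvalues]
{A short proof of the central limit theorem for the eigenvalues of graph
Laplacians on data clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{60F05, 62G20, 58J50, 35P15, 60D05}
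\keywords{Graph Laplacian, Laplace-Beltrami operator, CLT, Efron-Stein
inequality, asymptotic linearity}

\begin{abstract}
Consider the unnormalized Laplacian of an $\eps$-proximity graph on $n$
independent samples from an $m$-dimensional manifold. Li, Garc\'ia Trillos, Li
and Suchan proved that its $l$-th eigenvalue has Gaussian fluctuations when the
limiting eigenvalue is simple and $((\log n)^2/n)^{1/(m+4)}\ll\eps\ll1$. We give
a short, self-contained proof. We apply the Efron-Stein inequality directly to
the eigenvalue minus a sum of i.i.d.\ variables. This calls only for a
fourth-moment estimate on the eigenvector, which we obtain by testing the
equation for the eigenvector error against the cube of that error. Neither
U-statistics nor uniform or Lipschitz estimates for eigenvectors are used. The
proof works in the larger range $(\log n/n)^{1/(m+3)}\ll\eps\ll1$ and gives an
explicit mean square error bound.
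\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering \cite{vL} and Laplacian eigenmaps \cite{BN} read the geometry
of a data set off the low spectrum of a graph Laplacian. In the usual model for
these methods, the data $x_1,\dots,x_n$ are drawn independently from a density
$\rho$ on an $m$-dimensional manifold $\M\subset\R^d$. A kernel $\eta$ and a
length scale $\eps$ then determine the unnormalized graph Laplacian
\begin{equation}\label{eq:Delta_n}
\Delta_n h(x_i)=\frac{1}{n\eps^{m+2}}\sum_{j=1}^n
\eta\Bigl(\frac{|x_i-x_j|}{\eps}\Bigr)\bigl(h(x_i)-h(x_j)\bigr).
\end{equation}
If $\eps\to0$ slowly enough, its $l$-th eigenvalue $\hl_l^\eps$ approaches the
$l$-th eigenvalue $\lambda_l$ of
\[
\Delta_\rho\phi=-\frac1\rho\operatorname{div}(\rho^2\nabla\phi).
\]

Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS} identified the fluctuations: if
$\lambda_l$ is simple, then $\sqrt n(\hl_l^\eps-\E[\hl_l^\eps])$ is asymptotically
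Gaussian with an explicit variance. Their proof separates a U-statistic from an
error term that contains the graph eigenvector. The error term is controlled by
the Efron-Stein inequality, leave-one-out estimates for eigenvalues and
eigenvectors, and a bootstrap between two variances. These steps rest on the
uniform and almost-Lipschitz convergence of eigenvectors proved in \cite{CGL} and
on the $H^1$ estimates of \cite{GLV}.

\medskip

In this paper we prove the theorem without any of these inputs. Two observations
make this possible.

The first is that the decomposition is unnecessary. Deleting $x_i$ lowers the
eigenvalue by approximately $\psi(x_i)/n$, for an explicit function $\psi$. If
this approximation holds in mean square, the Efron-Stein inequality applied to
$n\hl_l^\eps-\sum_i\psi(x_i)$ reduces the theorem to the classical CLT.

The second is that a mean square approximation requires control of the
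eigenvector and its differences only in $L^4$. We get this control by testing the
equation for the eigenvector error $w$ against $w^3$ and using
\begin{equation}\label{eq:identity}
4(a-b)(a^3-b^3)=3(a^2-b^2)^2+(a-b)^4 .
\end{equation}
Summed over the edges, the first term on the right is the energy of $w^2$, and a
Poincar\'e inequality turns it into an $L^4$ bound on $w$. The second term is the
fourth moment of the differences of $w$ that we need. This computation takes the
place of the Lipschitz regularity theory.

\subsection{Setup and Assumptions}
The following two hypotheses are implied by those of \cite{LGLS}.

\begin{assumption}\label{as:data}
$\M$ is a smooth, compact, connected $m$-dimensional submanifold of $\R^d$
without boundary. The points $x_1,\dots,x_n$ are i.i.d.\ with a strictly positive
density $\rho\in C^{2,\alpha}(\M)$, where $\alpha\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:kernel}
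The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on
$(1,\infty)$, and satisfies $\frac12\int_{\R^m}\eta(|v|)v_1^2\dd v=1$.
\end{assumption}

For a function $h$ on the data we write $h_i=h(x_i)$, and we restrict functions
on $\M$ to the data without changing notation. We set
\[
\langle g,h\rangle=\frac1n\sum_i g_ih_i,\qquad
\|h\|_q^q=\frac1n\sum_i|h_i|^q,\qquad \|h\|_\infty=\max_i|h_i|.
\]
With $K_{ij}=\eps^{-m-2}\eta(|x_i-x_j|/\eps)$ we have
\begin{equation}\label{eq:form}
\langle\Delta_ng,h\rangle=\frac1{2n^2}\sum_{i,j}K_{ij}(g_i-g_j)(h_i-h_j).
\end{equation}
Thus $\Delta_n$ is self-adjoint, with eigenvalues
$0=\hl_1^\eps\le\dots\le\hl_n^\eps$. The local and total energies of $h$ are
\[
(\Gamma h)_i=\frac1n\sum_jK_{ij}(h_i-h_j)^2,\qquad
\En(h)=\langle\Delta_nh,h\rangle=\tfrac12\|\Gamma h\|_1 .
\]

\subsubsection{Weighted Laplace-Beltrami operators}
The operator $\Delta_\rho$ is self-adjoint in $L^2(\rho\dd x)$, with quadratic
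form $D(\phi)=\int_\M|\nabla\phi|^2\rho^2\dd x$ on $H^1(\M)$. It has an
orthonormal basis of eigenfunctions $u_1,u_2,\dots$ with eigenvalues
$0=\lambda_1<\lambda_2\le\dots\to\infty$, and $u_1$ is constant. The coefficients
of $\Delta_\rho$ are $C^{1,\alpha}$, so Schauder theory \cite{GT} gives
$u_k\in C^3(\M)$.

\subsection{Main Results}
Fix $l\in\mathbb N$. As in \cite{LGLS}, we require a gap in the limiting spectrum.

\begin{assumption}[Eigengap]\label{as:gap}
The eigenvalue $\lambda_l$ is simple.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data}--\ref{as:gap} hold, and let $\eps=\eps_n$ satisfy
\begin{equation}\label{eq:range}
\Bigl(\frac{\log n}{n}\Bigr)^{\frac1{m+3}}\ll\eps\ll1 .
\end{equation}
Put $\xi_l=2\rho|\nabla u_l|^2-\lambda_lu_l^2-\lambda_l$. Then, for all large $n$,
\begin{equation}\label{eq:linear}
\E\biggl[\Bigl(\sqrt n\bigl(\hl_l^\eps-\E[\hl_l^\eps]\bigr)
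-\frac1{\sqrt n}\sum_{i=1}^n\xi_l(x_i)\Bigr)^2\biggr]^{1/2}
\le C\Bigl(\eps+\frac{\log n}{n\eps^{m+3}}\Bigr),
\end{equation}
where $C$ depends only on $\M,\rho,\eta,l$. In particular,
\[
\sqrt n\bigl(\hl_l^\eps-\E[\hl_l^\eps]\bigr)\dto\mathcal N(0,\sigma_l^2),\qquad
\sigma_l^2=\int_\M\bigl(\lambda_lu_l^2+\lambda_l-2|\nabla u_l|^2\rho\bigr)^2
\rho\dd x .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{LGLS}, whose hypothesis
$((\log n)^2/n)^{1/(m+4)}\ll\eps\ll1$ implies \eqref{eq:range}. It also covers
the indicator kernel and the scale $\eps\sim n^{-1/(m+4)}$, which is essentially
optimal for estimating eigenpairs \cite{GLV}. Both are used in the simulations of
\cite{LGLS} but lie outside the theorem there. The exponent $1/(m+2)$ conjectured
in \cite[Remark 7]{LGLS} is not reached here.
\end{remark}

Applying \eqref{eq:linear} to each coordinate and using the multivariate CLT, we
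also recover \cite[Theorem 2]{LGLS}.

\begin{corollary}
Let Assumptions \ref{as:data} and \ref{as:kernel} and condition \eqref{eq:range}
hold. If $\lambda_1,\dots,\lambda_l$ are simple, then
$\sqrt n(\hl_k^\eps-\E[\hl_k^\eps])_{k\le l}\dto\mathcal N(0,\Sigma)$, where
$\Sigma_{jk}=\int_\M\xi_j\xi_k\rho\dd x$.
\end{corollary}

\subsection{Literature Review}
The closest work is \cite{LGLS}. Besides the statement, we owe to it the idea of
combining the Efron-Stein inequality with the deletion of one point. The leading
term in the change of the eigenvalue is computed in
\cite[Proposition 14]{LGLS}, using \cite{CGL}, as one step in the analysis of the
error term. The function $\xi_l$ appears in that paper as the Fisher-Rao gradient
of $\rho\mapsto\lambda_l$. Our contribution is to show that a mean square form of
this expansion gives the whole theorem, and that it has an elementary proof.

The tools we use have well-known origins. Pointwise consistency of graph
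Laplacians is classical; see \cite{HAL,CG}. Comparing discrete and continuum
energies by smoothing is the method of \cite{BIK,GGHS}, of which we need only a
version with crude constants. Passing from pointwise consistency to $L^2$ bounds
on eigenvectors through the eigengap follows \cite{CG}. Lemma \ref{lem:KT} is a
form of the Kato-Temple estimate \cite{Kato}. Testing against a power of the
solution is the basic step of Moser's method \cite{Moser}, and
\eqref{eq:identity} with its last term dropped is a case of the
Stroock-Varopoulos inequality \cite{Var}. Inagaki \cite{Ina} used Moser iteration
to bound $L^p$ norms of graph eigenvectors. We prove the versions that we need.

\subsubsection{Fluctuation results for related random operators}
Bae and Polonik \cite{BP} obtain first-order expansions and CLTs for the
symmetrically normalized Laplacian with a Gaussian kernel and uniform sampling.
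They use operator perturbation theory and allow sums over repeated eigenvalues.
Divol \cite{Div} bounds the mean square error of empirical Laplacian eigenvalues
on general metric measure spaces. Neither result implies the CLT of \cite{LGLS}.
Sensitivity to local changes of the randomness also underlies the eigenvalue CLTs
for lattice Anderson Hamiltonians \cite{BFK} and for random elliptic operators
\cite{Due}.

\subsection{Outline}
Section \ref{sec:analysis} opens by reducing Theorem \ref{thm:main} to a
leave-one-out estimate. Section \ref{sec:prelim} collects preliminaries, section
\ref{sec:L4} proves the fourth-moment estimate, and section \ref{sec:loo} proves
the leave-one-out estimate. We conclude in section \ref{sec:conclusions}. The
routine concentration bounds are proved in Appendix \ref{app:sampling}.

\medskip

\textbf{Additional Notation.}
We write $a_n\ll b_n$ when $a_n/b_n\to0$. From now on, the hypotheses of Theorem
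\ref{thm:main} are in force and $n$ is large. Constants $C,c>0$, including those
implicit in $O(\cdot)$, are deterministic. They depend only on $\M,\rho,\eta,l$
and on any data fixed in the statement at hand. \emph{With high probability} means
with probability at least $1-Cn^{-6}$. We drop the superscript $\eps$ from
eigenvalues, abbreviate $u=u_l$, $\lambda=\lambda_l$, $\hl=\hl_l$, and set
\[
\gamma=\frac12\min_{k\ne l}|\lambda_k-\lambda|,\qquad
\delta=\eps+\sqrt{\frac{\log n}{n\eps^{m+2}}},\qquad
\omega=\frac{\delta^2}{\eps}.
\]
Note that
$n^{-1/2}\le\delta\le\omega\le2\bigl(\eps+\frac{\log n}{n\eps^{m+3}}\bigr)\to0$.

\section{Analysis}\label{sec:analysis}

Let $\Delta^{(i)}$ be the Laplacian of the graph with $x_i$ deleted, keeping the
factor $1/n$:
\[
(\Delta^{(i)}h)_j=\frac1n\sum_{k\ne i}K_{jk}(h_j-h_k),\qquad j\ne i .
\]
Its eigenvalues $\hl_1^{(i)}\le\dots\le\hl_{n-1}^{(i)}$ do not depend on $x_i$.
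Write $\hl^{(i)}=\hl_l^{(i)}$ and
\[
\psi=2\rho|\nabla u|^2-\lambda u^2 .
\]
The proof of Theorem \ref{thm:main} rests on the following estimate.

\begin{theorem}\label{thm:loo}
We have
\[
\E\biggl[\frac1n\sum_{i=1}^n\Bigl(n(\hl-\hl^{(i)})-\psi(x_i)\Bigr)^2\biggr]
\le C\omega^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the Efron-Stein inequality \cite{ES} in the form
\cite[Theorem 3.1]{BLM}: if $Z,Z_1,\dots,Z_n$ are square integrable functions of
independent variables $x_1,\dots,x_n$, and $Z_i$ does not depend on $x_i$, then
$\Var(Z)\le\sum_i\E[(Z-Z_i)^2]$. Take
\[
Z=n\hl-\sum_j\psi(x_j),\qquad Z_i=n\hl^{(i)}-\sum_{j\ne i}\psi(x_j).
\]
Theorem \ref{thm:loo} gives $\Var(Z)\le Cn\omega^2$. Since
$\int_\M\psi\rho\dd x=2D(u)-\lambda=\lambda$, the function $\xi_l=\psi-\lambda$
has mean zero, and
\[
\frac{Z-\E[Z]}{\sqrt n}
=\sqrt n\bigl(\hl-\E[\hl]\bigr)-\frac1{\sqrt n}\sum_i\xi_l(x_i).
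\]
This proves \eqref{eq:linear}. The variables $\xi_l(x_i)$ are i.i.d., centered,
and have variance $\sigma_l^2$, so the classical CLT finishes the proof.
\end{proof}

\subsection{Preliminary Estimates}\label{sec:prelim}
The first lemma contains all the remaining probabilistic input. It is a standard
consequence of Bernstein's inequality; see Appendix \ref{app:sampling}.

\begin{lemma}[Sampling estimates]\label{lem:sampling}
Fix $\phi\in C^3(\M)$ and $b>0$. With high probability:
\begin{enumerate}
\item[(a)] $\bigl|\frac1n\sum_i\phi(x_i)-\int_\M\phi\rho\dd x\bigr|\le C\delta$;
\item[(b)] $\|\Delta_n\phi-\Delta_\rho\phi\|_\infty\le C\delta$;
\item[(c)] $cn\eps^m\le\#\{i:|x-x_i|\le b\eps\}\le Cn\eps^m$ for every $x\in\M$.
\end{enumerate}
\end{lemma}

The second lemma is linear algebra. We will use it twice.

\begin{lemma}[Approximate eigenvectors]\label{lem:KT}
Let $A$ be a self-adjoint operator on a finite-dimensional Euclidean space, with
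an orthonormal eigenbasis and corresponding eigenvalues $\mu_k$. Suppose that
$t\in\R$ satisfies $|\mu_k-t|\ge\gamma$ for all $k\ne l$. Given a vector $v$, let
$p$ be its projection onto the $l$-th eigenvector, and let $s=(A-t)v$. Then
\[
\|v-p\|^2\le\frac{\|s\|^2}{\gamma^2},\qquad
\bigl|\langle s,v\rangle-(\mu_l-t)\|p\|^2\bigr|\le\frac{\|s\|^2}{\gamma}.
\]
\end{lemma}

\begin{proof}
If $v$ has coordinates $c_k$ in the eigenbasis, the left-hand sides are
$\sum_{k\ne l}c_k^2$ and $|\sum_{k\ne l}(\mu_k-t)c_k^2|$, while
$\|s\|^2=\sum_k(\mu_k-t)^2c_k^2$.
\end{proof}

The third lemma gives a Poincar\'e inequality and locates the low spectrum. Both
conclusions come from the fact that a vector of bounded energy is close to the
span of finitely many $u_k$. Put $\tau=1/(2\lambda_{l+1}+4)$.

\begin{lemma}\label{lem:poincare}
With high probability,
\begin{align}
\|h\|_2^2&\le\tau\En(h)+C\|h\|_1^2&&\text{for all }h\in\R^n,
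\label{eq:poincare}\\
|\hl_k-\lambda_k|&\le C\delta&&\text{for all }k\le l+1.\label{eq:eigenvalues}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $V_N\subset\R^n$ be the span of the restrictions of
$u_1,\dots,u_N$ to the data. We show that there is a fixed $N\ge l+1$ such that,
with high probability,
\begin{equation}\label{eq:dist}
\dist(h,V_N)^2\le\tau\En(h)\qquad\text{for all }h,
\end{equation}
where the distance is taken in $\|\cdot\|_2$.

Choose $a>0$ with $\eta(2a)>0$. For $x\in\M$ set
\[
I(x)=\{i:|x-x_i|\le a\eps\},\qquad
\theta_i(x)=\Bigl(1-\frac{|x-x_i|}{a\eps}\Bigr)_+,\qquad
\chi_i=\frac{\theta_i}{\sum_j\theta_j}.
\]
Lemma \ref{lem:sampling}(c), with $b=a/2$ and $b=a$, gives
$cn\eps^m\le\sum_j\theta_j(x)\le\#I(x)\le Cn\eps^m$. So the $\chi_i$ form a
Lipschitz partition of unity, and
\begin{equation}\label{eq:partition}
\chi_i(x)+\eps|\nabla\chi_i(x)|\le\frac{C}{n\eps^m}\mathbf 1_{i\in I(x)}
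\quad\text{a.e.},\qquad \int_\M\chi_i\rho\dd x\ge\frac cn .
\end{equation}
Let $H=\sum_ih_i\chi_i$. Since $h_i-H=\sum_j\chi_j(h_i-h_j)$ and
$\nabla H=\sum_i(h_i-H)\nabla\chi_i$, the Cauchy-Schwarz inequality gives, for
a.e.\ $x$,
\[
\sum_i\chi_i(h_i-H)^2+\eps^2|\nabla H|^2
\le\frac{C}{(n\eps^m)^2}\sum_{i,j\in I(x)}(h_i-h_j)^2 .
\]
A pair $(i,j)$ contributes only for $x$ in a set of volume at most $C\eps^m$, and
only if $K_{ij}\ge\eta(2a)\eps^{-m-2}$. Integrating, we obtain
\begin{equation}\label{eq:interpolation}
\sum_i\int_\M\chi_i(h_i-H)^2\rho\dd x+\eps^2D(H)\le C\eps^2\En(h).
\end{equation}

Let $g$ be the $L^2(\rho\dd x)$ projection of $H$ onto the span of
$u_1,\dots,u_N$. Expanding in eigenfunctions, we have
\[
\int_\M(H-g)^2\rho\dd x\le\frac{D(H)}{\lambda_{N+1}},\qquad
\sup_\M|\nabla g|^2\le C_ND(g)\le C_ND(H).
\]
Now write
\[
h_i-g(x_i)=\bigl(h_i-H(x)\bigr)+\bigl(H(x)-g(x)\bigr)+\bigl(g(x)-g(x_i)\bigr).
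\]
Square this, integrate against $\chi_i\rho\dd x$, and sum over $i$. On the support
of $\chi_i$, the last bracket is at most $C\eps\sup|\nabla g|$ in absolute value.
Hence \eqref{eq:partition} and \eqref{eq:interpolation} give
\[
\|h-g\|_2^2\le\Bigl(\frac{C}{\lambda_{N+1}}+C_N\eps^2\Bigr)\En(h),
\]
with $C$ independent of $N$. Fix $N\ge l+1$ with $C/\lambda_{N+1}\le\tau/2$. Then
\eqref{eq:dist} holds for large $n$.

\emph{Step 2.} By Lemma \ref{lem:sampling}(a), the Gram matrix
$(\langle u_j,u_k\rangle)_{j,k\le N}$ is within $O(\delta)$ of the identity.
Multiplying by its inverse square root gives an orthonormal basis of $V_N$ of the
form $e_k=u_k+\sum_{j\le N}O(\delta)u_j$. By Lemma \ref{lem:sampling}(b),
\begin{equation}\label{eq:basis}
\|e_k\|_\infty\le C,\qquad
\|\Delta_ne_k-\lambda_ke_k\|_2\le C\delta\qquad(k\le N).
\end{equation}
Since $\|h\|_2^2=\dist(h,V_N)^2+\sum_{k\le N}\langle h,e_k\rangle^2$, the first
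bound and \eqref{eq:dist} give \eqref{eq:poincare}.

Let $B$ be the compression of $\Delta_n$ to $V_N^\perp$. By \eqref{eq:dist},
$B\ge1/\tau>\lambda_{l+1}$. So the lowest $l+1$ eigenvalues of the operator
$\operatorname{diag}(\lambda_1,\dots,\lambda_N)\oplus B$ on $V_N\oplus V_N^\perp$
are $\lambda_1,\dots,\lambda_{l+1}$. By \eqref{eq:basis} and symmetry, this
operator differs from $\Delta_n$ by at most $C\delta$ in operator norm. By the
min-max principle, their ordered eigenvalues differ by at most the same amount.
This is \eqref{eq:eigenvalues}.
\end{proof}

\subsection{A Fourth-Moment Estimate for the Eigenvector}\label{sec:L4}

\begin{proposition}\label{prop:L4}
With high probability, there is a vector $f$ with $\Delta_nf=\hl f$ such that
\[
\|f-u\|_4\le C\delta,\qquad
\bigl\|\Gamma f-2\rho|\nabla u|^2\bigr\|_2\le C\omega .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:eigenvalues}, $|\hl_k-\hl|\ge\gamma$ for all $k\ne l$. Let $f$ be the
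projection of $u$ onto the $l$-th eigenvector of $\Delta_n$, and put $w=u-f$ and
$r=(\Delta_n-\hl)u$. Then
\begin{equation}\label{eq:w}
\Delta_nw=\hl w+r,\qquad\|r\|_\infty\le C\delta,\qquad\|w\|_2\le C\delta .
\end{equation}
Here the bound on $r$ follows from Lemma \ref{lem:sampling}(b) and
\eqref{eq:eigenvalues}, and the bound on $w$ from Lemma \ref{lem:KT}.

Let $Q=\langle\Delta_nw,w^3\rangle$. By \eqref{eq:form} and \eqref{eq:identity},
\begin{equation}\label{eq:Q}
4Q=3\En(w^2)+\frac1{2n^2}\sum_{i,j}K_{ij}(w_i-w_j)^4 .
\end{equation}
On the other hand, \eqref{eq:w}, together with $\hl\le\lambda+1$ and
$|rw^3|\le r^4+w^4$, gives
\[
Q\le(\lambda+2)\|w\|_4^4+C\delta^4 .
\]
Apply \eqref{eq:poincare} to $h=w^2$. Since $\|w^2\|_1^2=\|w\|_2^4\le C\delta^4$
and $\tau(\lambda+2)\le\frac12$, we get
\[
\|w\|_4^4\le\tau\En(w^2)+C\delta^4\le\tfrac43\tau Q+C\delta^4
\le\tfrac23\|w\|_4^4+C\delta^4 .
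\]
Therefore $\|w\|_4\le C\delta$, which is the first claim, and $Q\le C\delta^4$.

Next, Lemma \ref{lem:sampling}(c) gives $\frac1n\sum_jK_{ij}\le C\eps^{-2}$. By
the Cauchy-Schwarz inequality and \eqref{eq:Q},
\begin{equation}\label{eq:Gamma_w}
\|\Gamma w\|_2^2\le\frac{C}{\eps^2n^2}\sum_{i,j}K_{ij}(w_i-w_j)^4
\le\frac{CQ}{\eps^2}\le C\omega^2 .
\end{equation}
We also have $\|\Gamma w\|_1=2\langle\hl w+r,w\rangle\le C\delta^2$. The
identities
\[
\Gamma u=2u\Delta_nu-\Delta_n(u^2),\qquad
2\rho|\nabla u|^2=2u\Delta_\rho u-\Delta_\rho(u^2)
\]
and Lemma \ref{lem:sampling}(b) show that
$\|\Gamma u-2\rho|\nabla u|^2\|_\infty\le C\delta$. In particular,
$\|\Gamma u\|_\infty\le C$. Finally,
$|\Gamma f-\Gamma u|\le2\sqrt{\Gamma u\,\Gamma w}+\Gamma w$ at each data point, so
\[
\|\Gamma f-\Gamma u\|_2\le C\|\Gamma w\|_1^{1/2}+\|\Gamma w\|_2\le C\omega .
\]
The second claim follows.
\end{proof}

\subsection{Leave-One-Out Analysis and Proof of Theorem \ref{thm:loo}}
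\label{sec:loo}
We treat the restriction of $f$ as an approximate eigenvector of $\Delta^{(i)}$.
In this way a single vector serves for all $i$.

\begin{proof}[Proof of Theorem \ref{thm:loo}]
The operator $\frac n{n-1}\Delta^{(i)}$ is the graph Laplacian of $n-1$ i.i.d.\
points, so \eqref{eq:eigenvalues} applies to it. Combine a union bound over $i$
with Proposition \ref{prop:L4} and with Lemma \ref{lem:sampling}(a) for
$\phi=u^2$. We obtain an event $G_n$, of probability at least $1-Cn^{-5}$, on
which \eqref{eq:eigenvalues} and the conclusions of Proposition \ref{prop:L4}
hold, and
\begin{gather}
|\hl_k^{(i)}-\hl|\ge\gamma\quad\text{for all $i$ and all $k\ne l$},
\label{eq:gap_i}\\
\|f\|_2^2=1+O(\delta),\qquad\|f\|_4+\|\Gamma f\|_2\le C .\label{eq:f}
\end{gather}

Work on $G_n$ and put $\hat\psi=\Gamma f-\hl f^2$. Since
$\|f^2-u^2\|_2\le\|f-u\|_4\|f+u\|_4$, Proposition \ref{prop:L4} and
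\eqref{eq:eigenvalues} give
\begin{equation}\label{eq:psi}
\|\hat\psi-\psi\|_2\le C\omega .
\end{equation}

Fix $i$. Equip functions on $\{x_j:j\ne i\}$ with the inner product
$\langle g,h\rangle=\frac1n\sum_{j\ne i}g_jh_j$ and its norm $\|\cdot\|$. Let $v$
be the restriction of $f$ to this set, and let $s=(\Delta^{(i)}-\hl)v$. Because
$\Delta_nf=\hl f$, only the deleted edges contribute to $s$:
\[
s_j=\frac1nK_{ij}(f_i-f_j),\qquad j\ne i .
\]
It follows that
\begin{align*}
n\langle s,v\rangle&=\frac1n\sum_jK_{ij}(f_i-f_j)f_j
=f_i(\Delta_nf)_i-(\Gamma f)_i=-\hat\psi_i,\\
n\|s\|^2&=\frac1{n^2}\sum_jK_{ij}^2(f_i-f_j)^2
\le\frac{\eta(0)}{n\eps^{m+2}}(\Gamma f)_i\le C\delta^2(\Gamma f)_i .
\end{align*}
By \eqref{eq:gap_i}, Lemma \ref{lem:KT} applies with $A=\Delta^{(i)}$ and $t=\hl$.
With $p$ as in that lemma, it gives
\begin{equation}\label{eq:KT_i}
\bigl|n(\hl-\hl^{(i)})\|p\|^2-\hat\psi_i\bigr|\le C\delta^2(\Gamma f)_i
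\end{equation}
and $\|v-p\|^2\le C\delta^2(\Gamma f)_i/n$. By \eqref{eq:f}, both $f_i^2$ and
$(\Gamma f)_i$ are at most $C\sqrt n$. Hence
\[
\|p\|^2=\|f\|_2^2-\frac{f_i^2}{n}-\|v-p\|^2=1+O(\delta).
\]
Dividing \eqref{eq:KT_i} by $\|p\|^2$, we obtain
\[
\bigl|n(\hl-\hl^{(i)})-\hat\psi_i\bigr|\le C\delta\bigl((\Gamma f)_i+f_i^2\bigr).
\]
Square this and average over $i$. By \eqref{eq:f} and \eqref{eq:psi},
\[
\frac1n\sum_i\Bigl(n(\hl-\hl^{(i)})-\psi(x_i)\Bigr)^2\le C\omega^2
\qquad\text{on }G_n .
\]

For every sample, the eigenvalues of $\Delta_n$ and $\Delta^{(i)}$ lie between $0$
and $2\eta(0)\eps^{-m-2}\le Cn$. The left-hand side above is therefore always at
most $Cn^4$. So the complement of $G_n$ contributes at most $C/n\le C\omega^2$ to
its expectation.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The CLT for a simple graph Laplacian eigenvalue follows from one mean square
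estimate on the effect of deleting a data point. That estimate in turn follows
from a fourth-moment energy identity. The full strength of \eqref{eq:range} is
needed only to make the right-hand side of \eqref{eq:Gamma_w} small; the other
error terms are $O(\delta)$. To reach the range conjectured in \cite{LGLS}, it
would thus be enough to show that $\|\Gamma w\|_2=o(1)$ with high probability in
that range.

\appendix

\section{Proof of the sampling estimates}\label{app:sampling}

We recall the standard local geometry of a smooth compact submanifold; see
\cite{BIK,GGHS}. The following hold uniformly in $x\in\M$ for small $\eps$. Every
$y\in\M$ with $|x-y|\le\eps$ has the form $y=\exp_x(\eps v)$ with $|v|\le2$. For
$|v|\le2$ these coordinates satisfy
\begin{equation}\label{eq:geometry}
(1-C\eps^2)|v|\le\frac{|x-y|}{\eps}\le|v|,\qquad
\mathrm{d}y=\eps^m\bigl(1+O(\eps^2)\bigr)\dd v .
\end{equation}
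In particular, a Euclidean ball of small radius $t$ centered on $\M$ has
probability comparable to $t^m$.

We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. Let
$Y_1,\dots,Y_k$ be i.i.d., with $k\in\{n-1,n\}$, $|Y_1|\le L$ and
$\E[Y_1^2]\le S$. Then, with probability at least $1-2n^{-7}$,
\begin{equation}\label{eq:bernstein}
\Bigl|\frac1k\sum_{j=1}^kY_j-\E[Y_1]\Bigr|
\le C\Bigl(\sqrt{\frac{S\log n}{n}}+\frac{L\log n}{n}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
(a) Apply \eqref{eq:bernstein} to $Y_j=\phi(x_j)$.

(b) Condition on $x_i=x$. For $j\ne i$ put
\[
Y_j=\eps^{-m-2}\eta(|x-x_j|/\eps)\bigl(\phi(x)-\phi(x_j)\bigr).
\]
We may take $L=C\eps^{-m-1}$ and $S=C\eps^{-m-2}$, so the right-hand side of
\eqref{eq:bernstein} is at most $C\delta$.

To compute the mean, note that \eqref{eq:geometry} and the monotonicity of $\eta$
give
\[
\eta(|v|)\le\eta(|x-y|/\eps)\le\eta\bigl((1-C\eps^2)|v|\bigr).
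\]
By scaling, the integrals over $\R^m$ of the two outer functions differ by
$O(\eps^2)$. Since $\eps^{-2}|\phi(x)-\phi(y)|\le C/\eps$, replacing the kernel by
$\eta(|v|)$ and $\mathrm{d}y$ by $\eps^m\dd v$ changes the mean by $O(\eps)$.
Taylor expansion at $x$ now yields
\begin{align*}
\E[Y_j\mid x_i=x]
&=-\frac1{\eps^2}\int_{\R^m}\eta(|v|)
\Bigl(\eps\nabla\phi\cdot v+\frac{\eps^2}2\nabla^2\phi(v,v)\Bigr)
\bigl(\rho+\eps\nabla\rho\cdot v\bigr)\dd v+O(\eps)\\
&=-2\nabla\rho\cdot\nabla\phi-\rho\operatorname{div}\nabla\phi+O(\eps)
=\Delta_\rho\phi(x)+O(\eps).
\end{align*}
Here we used that odd terms integrate to zero and that
$\int\eta(|v|)vv^{\top}\dd v$ is twice the identity matrix. Since
$\Delta_n\phi(x_i)$ is $\frac{n-1}n$ times the average of the $Y_j$, a union bound
over $i$ proves (b).

(c) Choose a $(b\eps/2)$-net of $\M$ with $O(\eps^{-m})=O(n)$ points. Apply
\eqref{eq:bernstein} to the indicators of the balls of radii $b\eps/2$ and
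$3b\eps/2$ around these points. Their means are comparable to $\eps^m$, and the
deviations are $o(\eps^m)$ because $n\eps^m\gg\log n$. Every ball of radius
$b\eps$ centered on $\M$ contains one of the smaller balls and lies in one of the
larger ones. A union bound completes the proof.
\end{proof}

\end{document}
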